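\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}

\title{Estimating Zero-Entropy Linear Systems Modulo One\\ in Polynomial Time under Quasi-Polynomially Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown zero-entropy affine automorphism of the $d$-dimensional torus is observed for $T$ steps through one scalar reward modulo one, with $R$-sub-Gaussian noise. The basic example is a polynomial phase of degree $d$, for which the standard efficient method, repeated differencing, needs $R$ to be exponentially small in $d$. We give a polynomial-time estimator that works whenever $R\le\exp(-C\log^4d)/\log T$. Its total squared error is $O(R^2d^2\log^3d)$ for every such system. Given a precomputed table that depends only on $d$, it tolerates $R$ of order $1/d$ up to logarithmic factors; we do not know how to compute this table efficiently.

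For polynomial phases of degree $k$ in Gaussian noise, with $T\ge k$ and $R$ in the first range, we determine the minimax error up to powers of $\log k$ and $\log T$. It is $R^2\min\{T,\,k+k^2/\log(1/R)\}$, although the model has only $k+1$ parameters. We also identify what can be learned about the eigenvalue $e^{2\pi i\alpha}$ of the underlying system. In the same noise range and for $T\ge4k^2$, its $Q$th power is estimated at the rate $T^{-k-1/2}$ for a computable $Q\le k^k$. If $T$ is polynomial in $k$ and $R\ge e^{-\sqrt k}$, no power with $\log Q=o(k\log k)$ can be estimated. The algorithms rest on the small Erd\H{o}s--Szekeres products of Belov and Konyagin.
\end{abstract}

\section{Introduction}
Recovering a hidden deterministic system from noisy scalar measurements is a basic task in control, signal processing and learning theory. \citet{ohnishi} studied it for nearly periodic systems under bandit feedback. They used Weyl sums to average out the noise while keeping part of the spectrum. Among the problems they left open are non-periodic dynamics, optimal sample complexity, and further uses of number theory in estimation.

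This paper takes up these problems for the systems that generate Weyl sums. The terms $e^{2\pi iP(t)}$ of such a sum are the orbit of a linear system on a torus \citep{furstenberg}. The system has zero entropy and is in general far from periodic. Its dimension is the degree of $P$. We ask: \emph{how much noise can an efficient estimator tolerate as the dimension grows, and which information about the system can it recover?}

\medskip\noindent\textbf{Dynamic structure modulo one.}
Let $\T=\R/\Z$, and let $f(\theta)=M\theta+b$ be an affine map of $\T^d$ with an integer matrix $M$. An arm is an integer vector $x$. The learner pulls it at times $t=1,\dots,T$ and observes
\begin{equation}\label{eq:model}
r_t=y_t+\eta_t\pmod 1,\qquad y_t:=x^\top f^t(\theta).
\end{equation}
The map $f$ and the initial state $\theta$ are unknown. One fixed arm suffices for all our algorithms.

\medskip\noindent\textbf{Brief overview of the filters used in this work.}
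Weyl's method lowers the degree of a phase by replacing $y_t$ with $y_t-y_{t-a}$. Doing this with lags $a_1,\dots,a_k$ multiplies the noise level by the coefficient norm of
\[
F(z)=(1-z^{a_1})\cdots(1-z^{a_k}).
\]
Modulo one, the differences are informative only while the amplified noise stays below a constant. Equal lags give the norm $\binom{2k}{k}^{1/2}$ and generic lags give $2^{k/2}$. Well-chosen lags cause massive cancellation, and the norm falls to $\exp(O(\log^4k))$ \citep{belov}.

These lags have a price. They put zeros of $F$ at many roots of unity, so the filter erases about $k^2$ directions of the data. We prove that this price is intrinsic up to logarithms: polynomial phases are extremely dense in a space of nearly that dimension.

\medskip\noindent\textbf{Our contributions.}
We have three main results.
\begin{enumerate}
\item One polynomial-time algorithm denoises and forecasts every zero-entropy system of dimension $d$, provided $R\le e^{-C\log^4d}/\log T$. With a table depending only on $d$, denoising is possible for $R\le c/(d\log d\sqrt{\log(dT)})$ (Theorem~\ref{thm:traj}). To our knowledge, earlier polynomial-time guarantees for unrestricted polynomial phases need exponentially small noise.
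\item For polynomial phases in Gaussian noise, with $T\ge k$ and $R$ in the first range, the algorithm is minimax optimal up to logarithmic factors (Theorem~\ref{thm:minimax}).
\item In the same range and for $T\ge4k^2$, a power $e^{2\pi iQ\alpha}$ of the eigenvalue with $Q\le k^k$ is efficiently recoverable. The order of $\log Q$ is optimal for Gaussian noise, polynomial horizons and $R\ge e^{-\sqrt k}$ (Theorem~\ref{thm:eig}).
\end{enumerate}
We do not obtain a polynomial-time algorithm at a constant noise level. Proposition~\ref{prop:limit} shows that integer filters cannot reach it.

\medskip\noindent\textbf{Summary of technical contributions and challenges.}
\begin{itemize}
\item We construct a small product efficiently, with a prescribed factor or a prescribed number of lags.
\item We use the filter only to lift the rewards to $\R$. The amplified noise then does not appear in the final error.
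\item We approximate high-dimensional real vector spaces by polynomial phases. This one construction gives both statistical lower bounds.
\end{itemize}

\noindent\textbf{Notations.}
We write $[T]=\{1,\dots,T\}$ and $e(u)=e^{2\pi iu}$, and $\|u\|_\T$ is the distance from $u$ to $\Z$. The backward shift is $(By)_t=y_{t-1}$. For a polynomial $F=\sum_jF_jz^j$, the norms $\|F\|_1$ and $\|F\|_2$ are those of its coefficient vector, and $\|F\|_\infty=\max_{|z|=1}|F(z)|$. Thus $\|FG\|_2\le\|F\|_\infty\|G\|_2$. The $q$th cyclotomic polynomial is $\Phi_q$, its degree is $\varphi(q)$, and
\[
S_n(z):=\prod_{a=1}^n(1-z^a),\qquad S_0:=1 .
\]
The letter $p$ denotes a prime. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

\section{Motivations}
\subsection{Scientific motivation}
Orbits in a hyperbolic set cannot be recovered consistently under Gaussian noise \citep{lalley}. Zero entropy is therefore a natural setting in which to ask for the whole trajectory. Toral maps are the simplest class there that goes beyond periodic and quasi-periodic motion. Their spectrum need not be discrete, so Fourier analysis of the rewards is insufficient. Exhaustive search over polynomial phases of degree $d$ examines about $T^{d(d+1)/2}$ candidates. The main difficulty is computational, and it appears as $d$ grows.

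\subsection{Practical motivation}
Polynomial phases model accelerating targets in radar and sonar. Observations modulo one also arise in folding analog-to-digital converters \citep{bhandari}. In cryptography, one asks whether the leading bits of consecutive values of a polynomial modulo an integer can be predicted \citep{garcia}. Section~\ref{sec:ex} gives consequences for the first and last of these settings.

\section{Related work}
The classical polynomial-time estimators of a polynomial phase use repeated phase differences \citep{kitchen,peleg}. Unequal lags appear in \citet{barbarossa}, where they suppress interference between components. These methods are analyzed at fixed degree, and their noise amplification is exponential in the degree. \citet{mckilliam14} estimate the coefficients by least squares unwrapping, which requires solving a nearest lattice point problem. \citet{garcia} use lattice reduction for a modular version. \citet{mckilliam09} describe exact aliasing by integer-valued polynomials. Our lower bounds concern approximate aliasing, which is much more extensive.

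Unwrapping with an integer filter is a known idea in modulo sampling \citep{bhandari,romanov}. Decoding with short precomputed dual vectors is a known idea for lattices \citep{aharonov}. We use both.

The problem of making $\|\prod_{i\le k}(1-z^{a_i})\|_\infty$ small is due to \citet{erdos}. \citet{odlyzko} obtained bounds from nonnegative cosine polynomials, and \citet{kolountzakis} improved them probabilistically. The bound $\exp(O(\log^4k))$ is due to \citet{belov}. \emph{We do not improve this bound.} We give a short algorithmic proof along the same route, with the extra properties needed for estimation. Lemma~\ref{lem:table} is the pigeonhole argument of \citet{bloch}. Integer polynomials of small height that vanish to high order at $1$ are known to vanish at other roots of unity \citep{bombieri}. Lemma~\ref{lem:hidden} is a dual form of this phenomenon, and its building blocks are related to the nonclassical polynomials of \citet{tao}.

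For real-valued bandit feedback, \citet{chen} treat unknown periods and \citet{jayraj} treat unknown oscillators. Neither work involves reduction modulo one. The same is true of \citet{ohnishi}, whose Euclidean model is the starting point of ours but is not contained in it.

\section{Problem definition}
\subsection{Zero-entropy phase sequences}
\begin{definition}[Filter]
A \emph{filter} is a polynomial $F\in\Z[z]$ with $F(0)=1$. It \emph{annihilates} a sequence $y$ in $\T$ if $F(B)y_t=0$ for every $t$.
\end{definition}

\begin{definition}[Weyl phase]
The class $\W_k$ consists of the sequences $y_t=\sum_{j=0}^k\alpha_j\binom tj\bmod1$ with real $\alpha_j$. We write $\alpha:=\alpha_k\bmod 1$.
\end{definition}

By Newton interpolation, $\W_k$ is the set of sequences annihilated by $(1-z)^{k+1}$. Each of them is the last coordinate of an orbit of the map
\[
(u_1,\dots,u_k)\mapsto(u_1+\alpha,\;u_2+u_1,\;\dots,\;u_k+u_{k-1})
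\]
on $\T^k$. The function $e(u_1)$ is an eigenfunction of this map with eigenvalue $e(\alpha)$.

An affine automorphism of $\T^d$ has zero entropy exactly when all eigenvalues of its linear part have modulus one.

\begin{proposition}\label{prop:ann}
Let $d\ge3$, and let $M\in\mathrm{GL}_d(\Z)$ have all eigenvalues of modulus one. Then the sequence $y$ in \eqref{eq:model} is annihilated by every filter divisible by
\[
\Pi_d:=\prod_q\Phi_q^{\lfloor(d+1)/\varphi(q)\rfloor}.
\]
Moreover, $\Pi_d$ divides $S_n$ for $n=\lceil Cd\log\log(3d)\rceil$.
\end{proposition}
\begin{proof}
Put $\theta_t=f^t(\theta)$. Then $\theta_{t+1}-\theta_t=M^t(\theta_1-\theta_0)$. By the Cayley--Hamilton theorem, $y$ satisfies the recurrence with characteristic polynomial $(z-1)\det(zI-M)$. By Kronecker's theorem this is a product of cyclotomic polynomials of total degree $d+1$. It therefore equals its reciprocal up to sign, and it divides $\Pi_d$.

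The multiplicity of $\Phi_q$ in $S_n$ is $\lfloor n/q\rfloor$. If $\varphi(q)\le d+1$, then $q\le2(d+1)^2$ and $q/\varphi(q)\le C\log\log(3d)$. This gives the second claim.
\end{proof}

\subsection{Problem setting}
Throughout, $d,k,T\ge3$ and $0<R\le1$. The learner knows $R$ and the dimension or degree.

\begin{asm}[Arm]\label{a:arm}
An arbitrary arm $x\in\Z^d$ is pulled at all times.
\end{asm}
\begin{asm}[Noise]\label{a:noise}
The real sequence $(\eta_t)$ is adapted to a filtration $(\mathcal F_t)$, and $\E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2R^2/2}$ for all $\lambda\in\R$.
\end{asm}
\begin{asm}[Dynamical system]\label{a:dyn}
The matrix $M\in\mathrm{GL}_d(\Z)$ has all eigenvalues of modulus one.
\end{asm}

There is no bound on the entries of $M$ and no Diophantine condition on $\theta$ or $b$. \emph{Gaussian noise} means independent $N(0,R^2)$ variables. For deterministic weights $w$, Assumption~\ref{a:noise} gives
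\begin{equation}\label{eq:tail}
\E\Big(\sum_tw_t\eta_t\Big)^2\le R^2\|w\|_2^2,\qquad
\Pr\Big[\Big|\sum_tw_t\eta_t\Big|\ge u\Big]\le2e^{-u^2/(2R^2\|w\|_2^2)} .
\end{equation}
The loss of an estimate $\hat y$ is the total squared error
\[
\Loss(\hat y,y):=\sum_{t=1}^T\|\hat y_t-y_t\|_\T^2 .
\]
The raw rewards have expected loss of order $R^2T$ under Gaussian noise. We consider three questions.
\begin{itemize}
\item For which $R$ can a polynomial-time estimator keep the loss bounded as $T$ grows?
\item What is the smallest possible loss?
\item Which part of the eigenvalue $e(\alpha)$ is recoverable?
\end{itemize}

\section{Algorithms and theory}
\subsection{Trajectory estimation}
Algorithm~\ref{alg:traj} lifts the rewards to real numbers and then applies least squares. On rational input it uses only rounding and exact linear algebra. Its bit complexity is polynomial in $T$ and in the sizes of the filter and the rewards.

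\begin{algorithm}[ht]
\caption{Trajectory estimation}\label{alg:traj}
\textbf{Input}: rewards $r_1,\dots,r_T$; a filter $F$ of degree $D$\\
\textbf{Output}: estimates $\hat y_t$; forecasts $\check y_t$
\begin{algorithmic}[1]
\State For $t\le D$, let $\tilde r_t\in[0,1)$ represent $r_t$.
\State For $t>D$ in increasing order, let $\tilde r_t\in\R$ be the representative of $r_t$ with $F(B)\tilde r_t\in[-\frac12,\frac12)$.
\State Let $P$ be the orthogonal projection onto $V_F:=\{v\in\R^T:F(B)v_t=0\text{ for }D<t\le T\}$.
\State Output $\hat y=P\tilde r\bmod1$.
\State To forecast at a time $t>D$, minimize $\|G\|_2$ over the real multiples $G$ of $F$ with $G(0)=1$ and $\deg G<t$. Output $\check y_t=-\sum_{j\ge1}G_j\tilde r_{t-j}\bmod1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Lifting lemma]\label{lem:lift}
Suppose that $F$ annihilates $y$ and that Assumption~\ref{a:noise} holds. Outside an event of probability at most $2Te^{-1/(8R^2\|F\|_2^2)}$, the lift $\tilde y:=\tilde r-\eta$ of $y$ lies in $V_F$. Consequently,
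\[
\E\,\Loss(\hat y,y)\le R^2\min\{D,T\}+T^2e^{-1/(8R^2\|F\|_2^2)} .
\]
The last term is at most $R^2$ if $\|F\|_2^2\le1/R$ and $R\le1/(200\log T)$.
\end{lemma}
\begin{proof}
By \eqref{eq:tail}, outside an event of the stated probability we have $|F(B)\eta_t|<\frac12$ for all $D<t\le T$. The number $F(B)\tilde y_t$ is an integer, because $F$ annihilates $y$. It equals $F(B)\tilde r_t-F(B)\eta_t\in(-1,1)$, so it is zero.

It follows that $P\tilde r-\tilde y=P\eta$. By \eqref{eq:tail}, $\E\|P\eta\|_2^2\le R^2\operatorname{tr}P=R^2\min\{D,T\}$. On the exceptional event the loss is at most $T/4$.

Under the final hypotheses, $1/(16R)$ is at least both $2\log T$ and $2\log(1/R)$. Hence $T^2e^{-1/(8R)}\le R^2$.
\end{proof}

Thus the norm of the filter sets the tolerable noise, and its degree sets the error. The next two lemmas produce filters of small norm.

\begin{lemma}[after \citealp{odlyzko}]\label{lem:flat}
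Let $n_1,\dots,n_u\in\{0,\dots,N-1\}$ satisfy $\sum_j\sin((n_j+\frac12)\omega)\ge0$ for all $\omega\in[\pi/N,\pi]$. Then
\[
\Big\|\prod_jS_{n_j}\Big\|_\infty\le(e(N+1))^{u/2},
\]
where $e$ is Euler's number.
\end{lemma}
\begin{proof}
On $[0,\pi/N]$ each sine is nonnegative, so the hypothesis holds on all of $[0,\pi]$. The formula for the Dirichlet kernel gives
\[
g(\omega):=\sum_j\sum_{a=1}^{n_j}\cos a\omega
=\sum_j\Big(\frac{\sin((n_j+\frac12)\omega)}{2\sin(\omega/2)}-\frac12\Big)\ge-\frac u2 .
\]
By symmetry and periodicity this holds for all real $\omega$.

Put $\rho=N/(N+1)$. For $|z|=1$ we have $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2\ge\rho|1-z|^2$. Apply this to each of the at most $uN$ factors, and expand $\log|1-\rho z|$ in a power series:
\[
\log\Big|\prod_jS_{n_j}(e^{i\omega})\Big|
\le\frac{uN}2\log\frac1\rho-\sum_{m\ge1}\frac{\rho^m}mg(m\omega)
\le\frac u2+\frac u2\log(N+1).\qedhere
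\]
\end{proof}

\begin{lemma}\label{lem:sines}
For $N\ge3$ put $W=\sum_{n=0}^{N-1}(n+\frac12)^{-1}$ and $s=\lceil128W^2\log(90N^2)\rceil$. In expected time polynomial in $N$, one can find $n_1,\dots,n_s\in\{0,\dots,N-1\}$ such that
\begin{equation}\label{eq:sines}
\sum_jn_j\le\frac{3sN}W,\qquad
\sum_j\sin((n_j+\tfrac12)\omega)\ge\frac s{4W}\quad\text{for all }\omega\in[\pi/N,\pi].
\end{equation}
\end{lemma}
\begin{proof}
Note that $\log N\le W\le2+\log N$. Draw the $n_j$ independently, giving the value $n$ probability $1/(W(n+\frac12))$. Then
\[
W\,\E\sin((n_1+\tfrac12)\omega)=I(\omega):=\int_0^\omega\frac{\sin Nv}{2\sin(v/2)}\,dv .
\]
On $[0,\pi]$ the lobes of the integrand alternate in sign and decrease in area. So for $\omega\in[\pi/N,\pi]$,
\[
I(\omega)\ge I(2\pi/N)\ge\int_0^\pi\frac{\sin v}v\,dv-\int_0^\pi\frac{\sin v}2\,dv\ge\frac\pi2-1>\frac12 .
\]
Here we used $2N\sin(v/2N)\le v$ on the first lobe and $2N\sin((v+\pi)/2N)\ge2$ on the second.

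Take a grid in $[\pi/N,\pi]$ of mesh at most $1/(8NW)$, with at most $30N^2$ points. By Hoeffding's inequality, the average of the $s$ sines is at least $3/(8W)$ at all grid points, except with probability at most $30N^2e^{-s/(128W^2)}\le\frac13$. This average is $N$-Lipschitz, so the second inequality in \eqref{eq:sines} follows.

Since $\E n_1\le N/W$, the first inequality fails with probability at most $\frac13$. We check it together with the grid condition, and repeat until both hold. The slack in $\pi/2-1>\frac12$ allows the check to be made with $O(\log N)$ bits of precision.
\end{proof}

\begin{proposition}\label{prop:filters}
The following can be computed in expected time polynomial in $n$ and in $k$, respectively.
\begin{enumerate}
\item For $n\ge3$: a filter $F=\prod_jS_{n_j}$ with $\max_jn_j=n$, $\sum_jn_j\le Cn\log^2n$ and $\|F\|_\infty\le e^{C\log^4n}$.
\item For any $k\ge1$: lags $a_1,\dots,a_k\in[k]$ with $\|\prod_i(1-z^{a_i})\|_\infty\le e^{C\log^4(k+2)}$.
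\end{enumerate}
\end{proposition}

If we do not insist on computing the filter, its norm can be made polynomial.

\begin{lemma}\label{lem:table}
There is a filter divisible by $\Pi_d$ that has degree at most $Cd^2\log^2d$ and coefficients in $\{0,\pm1\}$.
\end{lemma}
\begin{proof}
Let $m_q=\lfloor(d+1)/\varphi(q)\rfloor$. For $v\in\{0,1\}^{\{0,\dots,n-1\}}$, record the integers
\[
\sum_{t\equiv h\ (\mathrm{mod}\ q)}v_t\binom ti,\qquad q\ge1,\quad 0\le h<q,\quad0\le i<m_q .
\]
Each takes at most $n^{2m_q}$ values. We have the standard estimate $\sum_{q\le X}q/\varphi(q)^2=O(\log X)$. So the logarithm of the number of records is at most
\[
2\log n\sum_qq\,m_q^2\le Cd^2\log d\,\log n .
\]
This is less than $n\log2$ when $n=\lceil C'd^2\log^2d\rceil$ with $C'$ large. Hence two different vectors have the same record. Their difference, read as a polynomial, vanishes to order at least $m_q$ at each primitive $q$th root of unity. Divide it by its lowest term.
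\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:traj}
Suppose Assumptions~\ref{a:arm}--\ref{a:dyn} hold.
\begin{enumerate}
\item Let $R\le e^{-C\log^4d}/\log T$. With a filter that is computed from $d$ alone in expected polynomial time, Algorithm~\ref{alg:traj} satisfies
\[
\E\,\Loss(\hat y,y)\le CR^2d^2\log^3d .
\]
Its forecasts satisfy, for $Cd^2\log^7d\le t\le T$,
\[
\E\|\check y_t-y_t\|_\T^2\le CR^2d^2\log^6d\cdot\frac{\log t}t .
\]
\item Let $R\le c/(d\log d\sqrt{\log(dT)})$. Given the filter of Lemma~\ref{lem:table}, which depends only on $d$, Algorithm~\ref{alg:traj} satisfies $\E\,\Loss(\hat y,y)\le CR^2d^2\log^2d$.
\end{enumerate}
\end{theorem}

A Weyl phase has $k+1$ parameters, so one might expect a loss of order $R^2k$. The next lemma shows why the true order is close to $R^2k^2$. Let $V_{p,m}$ be the space of real sequences that are polynomials of degree less than $m$ on each residue class modulo $p$. For $T\ge k$, define
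\begin{equation}\label{eq:pm}
X:=\frac k{20\log(T/R)},\qquad m_p:=\Big\lfloor\frac{k\log p}{4p\log T}\Big\rfloor\quad(p\le X).
\end{equation}
The number inside the floor is at least $5\log2$. Hence $m_p\ge k\log p/(8p\log T)$.

\begin{lemma}[Hidden subspace lemma]\label{lem:hidden}
Let $T\ge k$ and $v\in\sum_{p\le X}V_{p,m_p}$. There is a real sequence $v'$ such that $v'\bmod1\in\W_{k-1}$ and
\[
\max_{t\in[T]}|v_t-v'_t|\le(R/T)^5 .
\]
\end{lemma}
\begin{proof}
Fix $p\le X$, and put $m=m_p$, $n=\lfloor k/p\rfloor$ and $j=n-m+1$. There is $U\in\Z[z]$ with $(1-z)^p=(1-z^p)+pU(z)$. Therefore
\[
(1-z)^{pn}=\sum_{i=0}^n\binom ni(1-z^p)^i(pU)^{n-i}.
\]
Let $a$ be an integer sequence in $V_{p,m}$. The terms with $i\ge m$ send $a$ to zero, and the other terms are divisible by $p^j$. So $(1-B)^k(p^{-j}a)$ is integer valued. This means that $p^{-j}a\bmod1\in\W_{k-1}$.

The space $V_{p,m}$ has the integer basis
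\[
t\mapsto\mathbf 1[t\equiv h\ (\mathrm{mod}\ p)]\binom{\lfloor t/p\rfloor}i,\qquad0\le h<p,\quad0\le i<m .
\]
Round the coordinates of an element in this basis to multiples of $p^{-j}$. On $[T]$ this changes the sequence by at most $p^{-j}\sum_{i<m}T^i\le p^{-j}T^m$.

Since $p\le T$, we have $m\le k/(4p)$ and $j\ge3k/(4p)$. Also $T^m\le p^{k/(4p)}$. The change is thus at most $p^{-k/(2p)}$, which is at most $(R/T)^6$ because $p\le X$. Finally, $\W_{k-1}$ is a group, so we may add the approximations for the at most $T$ primes.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $T\ge k$.
\begin{enumerate}
\item Under Gaussian noise with any $R\le1$, every estimator satisfies
\[
\sup_{y\in\W_k}\E\,\Loss(\hat y,y)\ge cR^2\min\Big\{T,\;k+\frac{k^2}{\log T\,\log(T/R)}\Big\}.
\]
\item Under Assumption~\ref{a:noise} with $R\le e^{-C\log^4k}/\log T$, Algorithm~\ref{alg:traj} with a filter computed in expected polynomial time satisfies
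\[
\sup_{y\in\W_k}\E\,\Loss(\hat y,y)\le CR^2\min\Big\{T,\;k+\frac{k^2\log^4k}{\log(1/R)}\Big\}.
\]
\end{enumerate}
In the range of the second statement, the two bounds differ by a factor $O(\log^4k\,\log^2T)$.
\end{theorem}

\subsection{Eigenvalue estimation}
A filter with exactly $k$ lags maps $y\in\W_k$ to the constant $Q\alpha$, where $Q$ is the product of the lags. Algorithm~\ref{alg:eig} estimates this constant by a smooth average.

\begin{algorithm}[ht]
\caption{Eigenvalue estimation}\label{alg:eig}
\textbf{Input}: degree $k$; rewards $r_1,\dots,r_T$ with $T\ge4k^2$\\
\textbf{Output}: an integer $Q$; an estimate $\hat\beta$ of $Q\alpha\bmod1$
\begin{algorithmic}[1]
\State Compute $F=\prod_{i\le k}(1-z^{a_i})$ by Proposition~\ref{prop:filters}. Put $D=\deg F$ and $Q=\prod_ia_i$.
\State Let $u_{D+1}\in[0,1)$ represent $F(B)r_{D+1}$.
\State For $t>D+1$, let $u_t\in[u_{D+1}-\frac12,u_{D+1}+\frac12)$ represent $F(B)r_t$.
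\State Put $n=\lfloor T/(2k+2)\rfloor$ and $\Omega(z)=\big((1+z+\dots+z^{n-1})/n\big)^{k+1}$.
\State Output $Q$ and $\hat\beta=\Omega(B)u_T\bmod1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eig}
Consider the class $\W_k$.
\begin{enumerate}
\item Suppose Assumption~\ref{a:noise} holds, $T\ge4k^2$, $\delta\in(0,1)$ and $R\le e^{-C\log^4k}/\log(T/\delta)$. Algorithm~\ref{alg:eig} runs in expected polynomial time and outputs $Q\le k^k$. With probability at least $1-\delta$,
\[
\|\hat\beta-Q\alpha\|_\T\le QR\sqrt{2\log(4/\delta)}\,\Big(\frac{8(k+1)}T\Big)^{k+1/2}.
\]
\item Let the noise be Gaussian, let $T\ge k$, and let $Q$ be a positive integer. Suppose that some estimator satisfies $\Pr[\|\hat\beta-Q\alpha\|_\T<\frac16]\ge\frac23$ for every $y\in\W_k$. Then, with the notation of \eqref{eq:pm},
\[
\prod_{p\le X}p^{m_p}\ \text{ divides }\ Q .
\]
In particular, $Q=1$ requires $T/R>e^{k/40}$. If $T\le k^A$, $R\ge e^{-\sqrt k}$ and $k$ is large in terms of $A$, then $\log Q\ge(c/A)\,k\log k$.
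\end{enumerate}
\end{theorem}

Thus $\alpha$ is recovered very accurately up to a multiple of $1/Q$. At polynomial horizons, an ambiguity of size $k^{\Omega(k)}$ cannot be removed by any amount of computation.

\subsection{A limit for integer filters}
The classical lower bound in the Prouhet--Tarry--Escott problem \citep{borwein} limits every method that averages or combines a moderate number of differencing statistics.

\begin{proposition}\label{prop:limit}
Let $\alpha_0,\dots,\alpha_k$ be independent and uniform on $[0,1)$, and let the noise be Gaussian. If $g(r)=\sum_{v\in\Z^T}g_ve(v\cdot r)$ converges absolutely, then
\[
|\E g(r)-g_0|\le e^{-4\pi^2R^2(k+1)}\sum_{v\neq0}|g_v| .
\]
Here $g_0$ is the mean of $g$ on uniformly random rewards.
\end{proposition}
\begin{proof}
We have $\E e(v\cdot y)=0$ unless $\sum_tv_tt^j=0$ for all $j\le k$. For a nonzero such $v$, its positive and negative parts are two different multisets of size $\|v\|_1/2$ with the same first $k$ power sums. Newton's identities force this size to exceed $k$. Hence $\|v\|_2^2\ge\|v\|_1\ge2(k+1)$. Finally, $\E e(v\cdot\eta)=e^{-2\pi^2R^2\|v\|_2^2}$.
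\end{proof}

So these tests fail once $R^2k$ is much larger than $\log\sum_v|g_v|$. This is a statement about a class of tests. It is not a lower bound for all polynomial-time algorithms.

\section{Examples}\label{sec:ex}
We give exact examples in place of simulations. The constants in our general construction are large, and we make no claim that it is competitive in low dimension.

\medskip\noindent\textbf{Trajectory estimation: cubic phases.}
The fourth difference multiplies the noise variance by $70$. The filter
\[
(1-z)(1-z^2)(1-z^3)(1-z^5)=1-z-z^2+z^4+z^7-z^9-z^{10}+z^{11}
\]
also annihilates $\W_3$, and multiplies the variance by only $8$. By the proof of Proposition~\ref{prop:limit}, no filter does better.

\medskip\noindent\textbf{Eigenvalue estimation: an almost invisible eigenvalue.}
The sequence $y_t=(-1)^t2^{-k-1}$ satisfies $(1-B)^ky_t\equiv\frac12$. So it lies in $\W_k$ and has eigenvalue $-1$. It is nevertheless exponentially close to the zero sequence, whose eigenvalue is $1$.

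\medskip\noindent\textbf{Complex measurements.}
Suppose we observe $e(y_t)+\xi_t$, where the $\xi_t$ are independent circular complex Gaussians with standard deviation $\sigma$. Dividing the argument of the observation by $2\pi$ gives \eqref{eq:model}, with $\eta_t$ symmetric and $|\eta_t|\le|\xi_t|/2$. So all our upper bounds apply with $R=C\sigma$.

\medskip\noindent\textbf{Truncated polynomial generators.}
Let $y_t=h(t)/q\bmod1$, where $h\in\Z[t]$ has degree at most $k$ and the modulus $q$ is arbitrary and unknown. Suppose that $\|r_t-y_t\|_\T\le\mu$, with arbitrary errors. Take the filter with $k+1$ lags from Proposition~\ref{prop:filters}. Then $-\sum_{j\ge1}F_jr_{t-j}$ is within $\mu\|F\|_1\le\mu(k+2)\|F\|_2$ of $y_t$. Hence the leading $C\log^4k+\ell$ bits of $(k+1)^2$ consecutive values predict the next value to within $2^{-\ell}$, in expected polynomial time.

\section{Discussion and conclusion}
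The exponential noise amplification of Weyl differencing comes from the choice of lags and can be avoided. Better lags lead to a loss of about $R^2k^2$ and to the recovery of only a large power of the eigenvalue. Our lower bounds show that both effects belong to the statistical problem itself. Three questions remain open.

\medskip\noindent\textbf{Polynomial noise without a table:}
An efficient construction of a filter as in Lemma~\ref{lem:table} would remove the table from Theorem~\ref{thm:traj}. It would also give efficiently computable Prouhet--Tarry--Escott solutions of polynomial size.

\medskip\noindent\textbf{Larger noise:}
For precomputed filters, the threshold lies between $1/k$ and $1/\sqrt k$ up to logarithms. We do not know whether a different polynomial-time method works at constant noise.

\medskip\noindent\textbf{Changing arms:}
Our estimators recover the rewards of the pulled arm, and our lower bounds concern that arm alone. Tracking all coordinates from one pull per round would require small filters supported on prescribed sets of times.

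\appendix
\section{Proof of Proposition \ref{prop:filters}}
In Lemma~\ref{lem:sines} we have $s\asymp\log^3N$ and $s/W\asymp\log^2N$.

For the first statement, apply that lemma with $N=n+1$ and append the entry $n$ to the list. The new sine is at least $-1$, and $s/(4W)\ge1$. So Lemma~\ref{lem:flat} applies with $u=s+1$, and all the claims follow.

For the second statement we may assume that $k$ is large, since unit lags suffice for bounded $k$. Apply Lemma~\ref{lem:sines} with $N=\lfloor c_0k/\log^2k\rfloor$, and put $K=\sum_jn_j$. If the absolute constant $c_0$ is small, then
\[
K\le3sN/W\le k/28 .
\]
Taking $\omega=\pi/N$ in \eqref{eq:sines} and using $\sin v\le v$ gives
\[
K\ge\frac{sN}{4\pi W}-\frac s2\ge ck .
\]
So $m=\lfloor k/K\rfloor$ lies between $28$ and an absolute constant.

The remainder $k-mK$ is less than $3sN/W$. It is therefore a sum of at most $7s/W$ integers from $\{0,\dots,N-1\}$. Form a list from these integers and $m$ copies of $n_1,\dots,n_s$. Its entries sum to $k$, and its length is $O(\log^3k)$. On $[\pi/N,\pi]$ its sine sum is at least $ms/(4W)-7s/W\ge0$. Lemma~\ref{lem:flat} now bounds the corresponding product. This product has exactly $k$ factors $1-z^a$, each with $a<N\le k$. \qed

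\section{Proof of Theorem \ref{thm:traj}}
\noindent\textbf{Denoising.}
Take $n$ from Proposition~\ref{prop:ann} and $F=\prod_jS_{n_j}$ from the first part of Proposition~\ref{prop:filters}. Then $F$ is divisible by $S_n$, so it annihilates $y$. With $K=\sum_jn_j$, its degree satisfies $D\le Kn\le Cd^2\log^3d$. The hypothesis on $R$ gives $\|F\|_2^2\le1/R$ and $R\le1/(200\log T)$. Lemma~\ref{lem:lift} yields $\E\,\Loss\le R^2(D+1)$.

For the second statement, the filter of Lemma~\ref{lem:table} annihilates $y$ and has $\|F\|_2^2\le n_0:=Cd^2\log^2d$. Put $\lambda=1/(8R^2n_0)$. If the constant $c$ in the hypothesis is small, then $\lambda\ge2\log T+\log(8n_0\lambda)$. This says that $T^2e^{-\lambda}\le R^2$, and Lemma~\ref{lem:lift} applies again.

\medskip\noindent\textbf{Forecasting.}
Let $F$ be the first filter, and fix $D<t\le T$. For $i\ge0$ define
\[
g_i:=\min\{\|FU\|_2^2:\ U\in\R[z],\ U(0)=1,\ \deg U\le i\}.
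\]
The polynomial $G$ in Algorithm~\ref{alg:traj} has $\|G\|_2^2=g_\ell$, where $\ell=t-D-1$. If $\tilde y\in V_F$, then $G(B)\tilde y_t=0$. In that case $\check y_t-y_t\equiv-\sum_{j\ge1}G_j\eta_{t-j}$. By \eqref{eq:tail} and Lemma~\ref{lem:lift},
\begin{equation}\label{eq:forecast}
\E\|\check y_t-y_t\|_\T^2\le R^2(g_\ell-1)+R^2/T .
\end{equation}

It remains to bound $g_\ell$. Let $\Lambda\subset\Z^t$ be the lattice generated by the coefficient vectors of $z^\ell F,\dots,zF,F$. Gram--Schmidt orthogonalization in this order gives $(\det\Lambda)^2=g_0\cdots g_\ell$. Since $g_i$ is nonincreasing,
\[
g_\ell^{\,t-D}\le(\det\Lambda)^2 .
\]
Because $F(0)=1$, the lattice $\Lambda$ contains every integer point of its real span. Such a lattice has the same determinant as the lattice $\Lambda^\perp$ of integer vectors orthogonal to it \citep{schmidt}. Here $\Lambda^\perp$ has rank $D$.

The multiplicity of $\Phi_q$ in $F$ is $\nu_q=\sum_j\lfloor n_j/q\rfloor\le K/q$, and it is zero for $q>n$. Let $c_q(s)$ be the sum of $\zeta^s$ over the primitive $q$th roots of unity $\zeta$. This is an integer of absolute value at most $q$. Consider the vectors
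\[
\Big(\binom si\,c_q(s+h)\Big)_{0\le s<t},\qquad q\le n,\quad0\le i<\nu_q,\quad0\le h<\varphi(q).
\]
There are $D$ of them. By the Vandermonde determinant, their complex span contains each sequence $\binom si\zeta^s$ with $\zeta$ of order $q$ and $i<\nu_q$. So they are linearly independent. They lie in $\Lambda^\perp$, because every multiple of $F$ vanishes to order $\nu_q$ at such a $\zeta$. Since $q\le t$, each has norm at most $t^{2\nu_q}$.

Hadamard's inequality gives $\det\Lambda^\perp\le t^{2\Gamma}$, where
\[
\Gamma:=\sum_q\varphi(q)\nu_q^2\le K^2(1+\log n)\le Cd^2\log^6d .
\]
Hence $\log g_\ell\le4\Gamma\log t/(t-D)$. For $t\ge Cd^2\log^7d$ we have $t\ge2D$ and $8\Gamma\log t/t\le1$. Then $g_\ell-1\le16\Gamma\log t/t$, and \eqref{eq:forecast} completes the proof. \qed

\section{Proof of Theorem \ref{thm:minimax}}
\noindent\textbf{Lower bound.}
Let $V\subset\R^T$ be a subspace with orthogonal projection $P$, and draw $v\sim N(0,R^2P)$. Give the estimator the real vector $v+\eta$, which can only help it. The posterior law of $v_t$ is Gaussian with variance $\tau_t^2=R^2P_{tt}/2\le1$.

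If $\tau_t>0$, the density of this law modulo one is at most $1+1/(\tau_t\sqrt{2\pi})\le2/\tau_t$. So any estimate is at distance at least $\tau_t/8$ from $v_t$ with posterior probability at least $\frac12$. Summing over $t$, the Bayes risk is at least
\begin{equation}\label{eq:bayes}
\sum_t\tau_t^2/128=R^2\dim V/256 .
\end{equation}
Let $\mathcal R$ denote the minimax risk over $\W_k$. Taking for $V$ the real polynomials of degree at most $k$ gives
\begin{equation}\label{eq:param}
\mathcal R\ge R^2\min\{T,k+1\}/256 .
\end{equation}
If $X<2$, then $k^2/\log(T/R)<40k$, and \eqref{eq:param} proves the claim.

Suppose that $X\ge2$, and let $V$ be the restriction to $[T]$ of $\sum_{p\le X}V_{p,m_p}$. This sum contains all solutions of the recurrence $\prod_{p\le X}\Phi_p^{m_p}$. By \eqref{eq:pm} and Chebyshev's estimate, the order of this recurrence is
\[
\sum_{p\le X}(p-1)m_p\ge\frac k{16\log T}\sum_{p\le X}\log p\ge\frac{ck^2}{\log T\,\log(T/R)} .
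\]
The dimension of $V$ is at least the minimum of this order and $T$.

Replace each $v\in V$ by the Weyl phase $v'$ of Lemma~\ref{lem:hidden}, and put $\epsilon=(R/T)^5$. The loss of any estimate changes by at most $T\epsilon$. The law of the data changes by at most $\sqrt T\epsilon/(2R)$ in total variation, and the loss never exceeds $T/4$. So the risk changes by at most $R^2$, and \eqref{eq:bayes} gives
\[
\mathcal R+R^2\ge R^2\dim V/256 .
\]
By \eqref{eq:param}, $R^2\le256\mathcal R$. Therefore $\mathcal R\ge cR^2\dim V$. Together with \eqref{eq:param}, this proves the first statement.

\medskip\noindent\textbf{Upper bound.}
By Proposition~\ref{prop:filters}, for each $k'\le k+1$ we can compute a product $G$ of $k'$ factors $1-z^a$ with $\deg G\le k'^2$ and $\|G\|_\infty\le e^{C_1\log^4k}$. Here $C_1$ is an absolute constant. Put
\[
m=\min\Big\{k+1,\Big\lfloor\frac{\log(1/R)}{2C_1\log^4k}\Big\rfloor\Big\},\qquad
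k'=\Big\lceil\frac{k+1}m\Big\rceil,\qquad F=G^m .
\]
The hypothesis on $R$ ensures $m\ge1$. The filter $F$ is divisible by $(1-z)^{k+1}$, so it annihilates $\W_k$. It satisfies $\|F\|_2^2\le1/R$ and
\[
\deg F\le\frac{4(k+1)^2}m\le C\Big(k+\frac{k^2\log^4k}{\log(1/R)}\Big).
\]
Lemma~\ref{lem:lift} gives the second statement. The comparison of the two bounds follows from $\log(T/R)\le2\log T\,\log(1/R)$. \qed

\section{Proof of Theorem \ref{thm:eig}}
\noindent\textbf{Upper bound.}
The operator $1-B^a$ maps $\binom tj$ to $a\binom t{j-1}$ plus terms of lower degree. Hence $F(B)y_t\equiv Q\alpha$. All lags are at most $k$, so $Q\le k^k$ and $D\le k^2$.

By \eqref{eq:tail} and the hypothesis on $R$, with probability at least $1-\delta/2$ we have $|F(B)\eta_t|<\frac14$ for all $D<t\le T$. On this event $u_t=\beta+F(B)\eta_t$ for all such $t$, where $\beta:=u_{D+1}-F(B)\eta_{D+1}$ represents $Q\alpha$. Since $\Omega(1)=1$ and $\deg\Omega\le T/2<T-D$, we obtain
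\[
\hat\beta-Q\alpha\equiv(F\Omega)(B)\eta_T .
\]
Now factor
\[
F\Omega=\frac{1+\dots+z^{n-1}}n\prod_{i=1}^k\frac{(1+\dots+z^{a_i-1})(1-z^n)}n .
\]
The first factor has $\|\cdot\|_2=n^{-1/2}$, and the $i$th factor of the product has $\|\cdot\|_\infty\le2a_i/n$. Since $n\ge T/(4k+4)$,
\[
\|F\Omega\|_2\le Q\,(2/n)^kn^{-1/2}\le Q\,\big(8(k+1)/T\big)^{k+1/2}.
\]
Applying \eqref{eq:tail} with failure probability $\delta/2$ proves the first statement.

\medskip\noindent\textbf{Lower bound.}
Suppose that $p\le X$ and that $p^m\nmid Q$, where $m=m_p$. Choose an integer $h$ with $\|hQ/p^m\|_\T\ge\frac13$. Take the partial fraction decomposition
\[
\frac1{(1-z)^{k+1}\Phi_p(z)^m}=\frac{U_1(z)}{\Phi_p(z)^m}+\frac{U_2(z)}{(1-z)^{k+1}}
\]
into proper fractions, and let $v_t$ and $w_t$ be the Taylor coefficients of the two summands. The left side has integer Taylor coefficients, so $-v_t\equiv w_t\pmod1$ for $t\ge0$.

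The sequence $v$ is a real combination of the sequences $t^i\zeta^t$ with $\zeta^p=1$ and $i<m$, so it lies in $V_{p,m}$. The sequence $w$ is a polynomial of degree $k$. Its coefficient of $\binom tk$ is $U_2(1)=\Phi_p(1)^{-m}=p^{-m}$.

Apply Lemma~\ref{lem:hidden} to $-hv$ to obtain $v'$, and put $\psi=-hv-v'$. On $[T]$ we have $|\psi_t|\le(R/T)^5$ and $\psi\equiv hw-v'$. Since $v'\bmod1\in\W_{k-1}$, the right side is a Weyl phase with $\alpha=h/p^m$.

The data under this phase and under the zero phase are within total variation distance $\sqrt T(R/T)^5/(2R)<\frac13$. The two values of $Q\alpha$ are at distance at least $\frac13$. So no estimator can have error below $\frac16$ with probability at least $\frac23$ in both cases. This proves the divisibility claim.

If $Q=1$, it forces $X<2$, which means $T/R>e^{k/40}$. If $X\ge2$, then \eqref{eq:pm} and Mertens' estimate give
\[
\log Q\ge\frac k{8\log T}\sum_{p\le X}\frac{\log^2p}p\ge\frac{ck\log^2X}{\log T}.
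\]
When $T\le k^A$, $R\ge e^{-\sqrt k}$ and $k$ is large in terms of $A$, we have $X\ge k^{1/3}$. The last claim follows. \qed

\end{document}
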